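# DIFFERENTIALLY PRIVATE QUANTILE PROCESSES: THE OPTIMAL PHASE TRANSITION AND GAUSSIANIZATION UNDER PURE PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous inference on many quantiles needs the law of the largest error. We determine the best such law under pure central differential privacy when the number of equally spaced levels diverges at any rate, or when a whole interval of levels is released. We assume only local continuity and positivity of the density, with no public range. Let $M$ be the effective number of levels, and let $a_M\asymp\log^2M$ be the least expected maximum of a noise vector that privatizes $M$ cumulative counts. If $\varepsilon_n\sqrt n/a_M\to\kappa$, the optimal limit of the standardized maximal error is the supremum of an absolute Brownian bridge plus the constant $1/\kappa$. We attain this law and prove a matching local asymptotic minimax bound over all private mechanisms. We also settle the sampling-dominated and privacy-dominated regimes. For Hölder densities, we obtain bands with asymptotically exact coverage in every regime, and a Gaussian error process under pure privacy.

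## 1 INTRODUCTION

An agency that publishes income percentiles is rarely asked about only one of them. Comparing two populations calls for a band that covers the whole quantile curve. Under differential privacy (DP), the width of that band depends on how the largest sampling error combines with noise spread over many levels.

For one level, Anonymous (2027) proves that the rank exponential mechanism has a Gaussian, Gaussian–Laplace or Laplace limit, according to the size of $\varepsilon_n\sqrt n$. That theorem needs a public output interval and describes one mechanism. It extends to a fixed number of levels by dividing the budget. The paper leaves two problems open: unknown ranges, and functional limits and simultaneous bands for a growing collection of levels.

Other guarantees give orders of magnitude. Recursive mechanisms have error polylogarithmic in the number $m$ of levels (Kaplan et al., 2022; Lalanne et al., 2023). For well-separated levels on a domain of size $b$, Imola et al. (2025) reach rank error $O\{(\log b+\log^2m)/\varepsilon\}$. Harrison & Leeman (2026) and Bairaktari et al. (2026) prove that a squared logarithm is necessary for releasing prefix sums. These results suggest where the critical budget lies. At that budget, however, an unspecified constant factor is as large as the entire sampling error, so they determine neither a limit law nor a critical value.

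Our main observation is that private noise on many cumulative counts must oscillate. On any fixed fraction of the $M$ levels, half its range is at least $(1-o(1))a_M$ with high probability. This is the amplitude that the best noise needs for all the levels together. The sampling process is nearly constant on a short interval, so the two errors add in the supremum norm. Applied to a posterior distribution, the same observation rules out any improvement by another mechanism.

| | Anonymous (2027) | This paper |
|---|---|---|
| Levels | Fixed number | Any number, or an interval |
| Public range | Required | Not required |
| Critical law for one level, continuous density | $G_\tau+2L/\kappa$ | $G_\tau+L/\{(1-\rho)\kappa\}$, with $\rho$ arbitrarily small |
| Critical law for many levels | Open | $\sup\lvert B\rvert+1/\kappa$ |
| Lower bound | Order of the risk | The exact law, for many levels |
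| Gaussian pivot | Approximate DP | Pure DP |

Here $G_\tau\sim N\{0,\tau(1-\tau)\}$, $L$ is an independent standard Laplace variable, and $B$ is a Brownian bridge.

Section 2 defines the mechanism. Section 3 gives its phase laws and the optimality theorem. Sections 4 and 5 treat bands and Gaussianization, and Section 6 concludes. The appendices contain further attributions and all proofs.

## 2 QUANTILES AND THE ITERATED COUNT MECHANISM

Fix $T=[\tau_-,\tau_+]\subset(0,1)$, possibly a single point. For a distribution function $F$, put $q_\tau=F^{-1}(\tau)$.

**Assumption 2.1.** *$F$ is absolutely continuous on a neighborhood of $[q_{\tau_-},q_{\tau_+}]$. Its density $f$ is continuous and positive at every point of this closed interval.*

This assumption holds throughout, and $f_\tau=f(q_\tau)$. Privacy means pure $\varepsilon_n$-DP under replacement of one record. We assume
$$0<\varepsilon_n\le1,\qquad N=n\varepsilon_n\to\infty .$$

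Let $\mathcal N_\delta$ consist of the laws $G$ for which $dG/dF$ has a continuous version with values in $[1-\delta,1+\delta]$. Unless stated otherwise, the observations are i.i.d. from some $G_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$. This includes $G_n=F$. Write $Q_n=G_n^{-1}$ and $X_i=Q_n(U_i)$, with the $U_i$ independent and uniform. If $\mathbb F_n$ is the empirical distribution function, then
$$G_n(x)-\mathbb F_n(x)=\frac{\mathbb B_n(G_n(x))}{\sqrt n},\qquad \mathbb B_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\{t-\mathbf 1(U_i\le t)\}.$$

The set $T_n$ of requested levels is either a grid of $m_n$ equally spaced points spanning $T$, or $T$ itself, in which case $m_n=\infty$. When $T$ is a point, $m_n=1$. The mechanism works on the equally spaced grid $\tau_1<\dots<\tau_M$ spanning $T$, where
$$M=\min\{m_n,\lceil N\log N\rceil\}.$$
Let $j(\tau)$ index a working level nearest to $\tau$. This map takes $T_n$ onto $\{1,\dots,M\}$.

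**Definition 2.2.** A random vector $W\in\mathbb R^k$ is *$\lambda$-admissible* if it has a positive density $p$ such that
$$p(v+t\mathbf 1_I)\le e^{\lambda|t|}p(v)\tag{1}$$
for all $v$, all $t$, and every set $I$ of consecutive indices. *Admissible* means $1$-admissible. Define
$$a_k=\inf\{\mathbb E\|W\|_\infty:\ W\in\mathbb R^k\text{ is admissible}\}.$$
A sequence of admissible laws is *efficient* if $\mathbb E\|W\|_\infty/a_k\to1$.

If $W$ is $\lambda$-admissible, then $\lambda W$ is admissible. For $y_1\le\dots\le y_k$, replacing a record changes $(n\mathbb F_n(y_j))_j$ by zero or by some $\pm\mathbf 1_I$. Hence, for admissible $W$, the release
$$\big(\mathbb F_n(y_j)-W_j/(n\eta)\big)_{j\le k}\tag{2}$$
is $\eta$-DP. The numbers $a_k$ do not depend on $n$, $\varepsilon_n$ or $F$.

**Proposition 2.3.** *The sequence $a_k$ is nondecreasing, $a_1=1$, and*
$$\frac{\lfloor\log_4k\rfloor^2}{192}\le a_k\le\Big(\frac4\pi+o(1)\Big)\log^2k\qquad(k\to\infty).$$
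*If $k\to\infty$ and $\log k'/\log k\to1$, then $a_{k'}/a_k\to1$.*

**Algorithm 1: Iterated count release**

**Require:** Data, levels, budget $\varepsilon_n$, a ratio $\rho\in(0,1/2]$, and an admissible law on $\mathbb R^M$.

1. Put $h=N^{-1/10}$ and $\Gamma=h^2\mathbb Z\cap[-1/h,1/h]$. For $x\in\Gamma$, release $\widehat F(x)=\mathbb F_n(x)+|\Gamma|L_x/(hN)$, with independent standard Laplace $L_x$.
2. Let $\widehat Q(u)$ be the first $x\in\Gamma$ with $\widehat F(x)\ge u$, or $\max\Gamma$ if there is none. Set
$$y_j=\widehat Q(\tau_j),\qquad \widetilde s_j=\{\widehat Q(\tau_j+h)-\widehat Q(\tau_j-h)\}/(2h).$$
3. Let $D$ be the largest integer with $\rho^D\ge N^{-1/2}$. For $i=D,D-1,\dots,0$, sort $y$, draw a fresh noise vector $W^{(i)}$, and update
$$y_j\leftarrow y_j-\widetilde s_j\Big\{\mathbb F_n(y_j)-\frac{W^{(i)}_j}{n\eta_i}-\tau_j\Big\},\qquad \eta_i=(1-h)(1-\rho)\rho^i\varepsilon_n .$$
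4. Return $\widetilde q_\tau=y_{j(\tau)}$ and $\widetilde s_\tau=\widetilde s_{j(\tau)}$ for $\tau\in T_n$.

The first step costs $h\varepsilon_n$, and round $i$ costs $\eta_i$ by (2). Adaptive composition gives $\varepsilon_n$-DP. The budgets increase geometrically, and later rounds contract the errors of the noisier early rounds. This avoids a factor $\log n$ when $M$ is small.

We consider two settings.

- **(C)** The ratio $\rho$ is fixed, and nothing beyond Assumption 2.1 is required.
- **(H)** $G_n=F$, the density is Hölder continuous of some unknown order near $[q_{\tau_-},q_{\tau_+}]$, and $\rho=1/\log N$.

## 3 FROM COUNT RANDOMIZATION TO THE OPTIMAL LAW

Write $W=W^{(0)}$ for the last noise vector and $b_n=\mathbb E\|W\|_\infty$. This vector is exactly independent of the sample.

**Theorem 3.1 (Uniform expansion).** *If $b_n=O(\log^2N)$, then*
$$f_\tau\{\widetilde q_\tau-Q_n(\tau)\}=\frac{\mathbb B_n(\tau)}{\sqrt n}+\frac{W_{j(\tau)}}{(1-\rho)N}+R_n(\tau).\tag{3}$$
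*The remainder $\sup_{T_n}|R_n|$ is $o_{\mathbb P}(n^{-1/2}+b_n/N)$ under (C), and $o_{\mathbb P}(n^{-1/2}+1/N)$ under (H).*

Take $m_n=1$ and $W=L$ under (C). Then (3) gives the three limits in Theorem 3.2 of Anonymous (2027), now for Algorithm 1, with $L/(1-\rho)$ in place of $2L$ and without a public interval.

For many levels, the shape of the law comes from the next lemma. Put
$$\operatorname{rad}(v)=\tfrac12(\max_iv_i-\min_iv_i),\qquad \operatorname{mid}(v)=\tfrac12(\max_iv_i+\min_iv_i),$$
so that $\|v\|_\infty=\operatorname{rad}(v)+|\operatorname{mid}(v)|$.

**Lemma 3.2 (Forced oscillation).** *For every admissible $W\in\mathbb R^k$ and $0<\eta<1/2$,*
$$\mathbb P\{\operatorname{rad}(W)\le(1-2\eta)a_k\}\le \exp(1-\eta^2a_k).$$

For the rest of this section, suppose that $\tau_-<\tau_+$ and $m_n\to\infty$, allowing $m_n=\infty$. For any estimator $\widetilde q$, define
$$\mathcal E_n(G)=\sup_{\tau\in T_n}f_\tau|\widetilde q_\tau-G^{-1}(\tau)|.$$
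Also put
$$\kappa_n=\frac{\varepsilon_n\sqrt n}{a_M},\qquad r_n=\frac1{\sqrt n}+\frac{a_M}N,\qquad \mathcal K=\sup_{t\in T}|B(t)|.$$

**Theorem 3.3 (Three regimes for the quantile process).** *Run Algorithm 1 with efficient noise, under (C) or (H). Then*
$$\mathcal E_n(G_n)=\frac{\sup_T|\mathbb B_n|}{\sqrt n}+\frac{a_M}{(1-\rho)N}+o_{\mathbb P}(r_n).\tag{4}$$
*With $\bar\rho=\rho$ under (C) and $\bar\rho=0$ under (H), the following hold.*

*(a) If $\kappa_n\to\infty$, then $\sup_{T_n}|\sqrt nf_\tau\{\widetilde q_\tau-Q_n(\tau)\}-\mathbb B_n(\tau)|\to_{\mathbb P}0$.*

*(b) If $\kappa_n\to\kappa\in(0,\infty)$, then $\sqrt n\,\mathcal E_n(G_n)\rightsquigarrow\mathcal K+1/\{(1-\bar\rho)\kappa\}$.*

*(c) If $\kappa_n\to0$, then $N\mathcal E_n(G_n)/a_M\to_{\mathbb P}1/(1-\bar\rho)$.*

Our main theorem shows that these laws, with $\bar\rho=0$, are the best possible. It also attains them under continuity alone.

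**Theorem 3.4 (Exact local asymptotic minimax law).** *Suppose $\kappa_n\to\kappa\in[0,\infty]$. Put $V_\kappa=(\kappa\mathcal K+1)/(\kappa+1)$, with $V_\infty=\mathcal K$.*

*(a) For every sequence of $\varepsilon_n$-DP estimators, every $\delta>0$ and every $x\ge0$,*
$$\liminf_{n\to\infty}\ \sup_{G\in\mathcal N_\delta}\mathbb P_G\{\mathcal E_n(G)>xr_n\}\ \ge\ \mathbb P(V_\kappa>x).$$

*(b) There is a sequence of $\varepsilon_n$-DP estimators, not depending on $F$, such that at every continuity point $x\geq0$ of the law of $V_\kappa$,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{G\in\mathcal N_\delta}\mathbb P_G\{\mathcal E_n(G)>xr_n\}=\mathbb P(V_\kappa>x).$$

At the critical budget, the optimal law of $\sqrt n\,\mathcal E_n$ is therefore $\mathcal K+1/\kappa$. Privacy translates the classical Kolmogorov-type law without changing its shape. For $T_n=T$, the classical law is attainable locally uniformly exactly when $\varepsilon_n\sqrt n/\log^2n\to\infty$. At the single-quantile boundary $\varepsilon_n\asymp n^{-1/2}$, no private estimator of a diverging number of levels has a locally uniformly tight root-$n$ error.

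## 4 FEASIBLE SIMULTANEOUS BANDS

Fix $\alpha\in(0,1)$, and again allow any $m_n\ge1$. With $B$ independent of $W$, let $c_n$ be the $1-\alpha$ quantile of
$$\max_{j\le M}\Big|\frac{B(\tau_j)}{\sqrt n}+\frac{W_j}{(1-\rho)N}\Big|.\tag{5}$$
This value is public, so the following band is post-processing of Algorithm 1.

**Theorem 4.1.** *Let $b_n=O(\log^2N)$. Assume either (H), or (C) with $b_n=O(1+\varepsilon_n\sqrt n)$. Then*
$$\mathbb P\big\{Q_n(\tau)\in[\widetilde q_\tau\pm c_n\widetilde s_\tau]\text{ for all }\tau\in T_n\big\}\to1-\alpha .$$

No regime has to be selected. Under (H), coverage is asymptotically exact even in the privacy-dominated regime, where the first-order limit is a constant.

For efficient noise and $\kappa_n\to\kappa$, the proof of (4) also applies to (5) when $m_n\to\infty$. Under (H), $c_n/r_n$ thus tends to the $1-\alpha$ quantile of $V_\kappa$. Conversely, suppose a private band has half-width at most $xr_n/f_\tau$ with probability tending to one, and asymptotic coverage at least $1-\alpha$, both uniformly on $\mathcal N_\delta$. Theorem 3.4(a), applied to its midpoint, shows that $x$ is at least this quantile.

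## 5 GAUSSIANIZATION UNDER PURE PRIVACY

Gaussian noise violates (1) in its tails. We repair the tails at a total variation cost that is controlled in every dimension.

Let $g_l=4^{-l}\binom{2l}{l}$, and let $A$ be the $k\times k$ lower triangular matrix with $A_{ij}=g_{i-j}$. This is the square-root factorization of Fichtenberger et al. (2023). Put $v_j=\sum_{l<j}g_l^2$. For $0<\beta\le1/6$, set
$$\sigma^2=8v_k\log(k/\beta),\qquad \mathcal P=\{x:\|A^\top x\|_\infty\le\sigma/2\}.$$
Define $W=\sigma AZ$, where $Z$ has density proportional to
$$\exp\{-\tfrac12\|z\|_2^2+\tfrac12\operatorname{dist}(z,\mathcal P)^2\}.\tag{6}$$

**Theorem 5.1 (Gaussian pivots under pure DP).**

*(a) $W$ is admissible, and its total variation distance from the centered Gaussian law with covariance $\sigma^2AA^\top$ is at most $\beta$. For a universal constant $C$,*
$$\mathbb P\{\|W\|_\infty>4v_k\log(k/\beta)\}\le2\beta,\qquad \mathbb E\|W\|_\infty\le Cv_k\log(k/\beta).$$

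*(b) Use this noise in Algorithm 1 under (H), with $k=M$ and $1/N\le\beta\to0$. The errors $f_{\tau_j}(\widetilde q_{\tau_j}-q_{\tau_j})$ can be coupled to a centered Gaussian vector with maximal difference $o_{\mathbb P}(n^{-1/2}+1/N)$. For every sequence of indices $j=j_n$,*
$$\frac{\widetilde q_{\tau_j}-q_{\tau_j}}{\widetilde s_j\sqrt{\tau_j(1-\tau_j)/n+\sigma^2v_j/N^2}}$$
*converges in distribution to the standard normal law.*

The pivot is valid at every ratio of privacy noise to sampling noise. The parameter $\beta$ measures only the distance to normality. It does not weaken the privacy guarantee.

## 6 CONCLUDING REMARKS

For a diverging number of quantiles, the optimal maximal error is the classical maximal error plus $a_M/N$, to first order and at every relative size of the two terms. Together with the uniform expansion and the bands, this answers both questions left by Anonymous (2027), using a different mechanism.

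Some limitations remain. We characterize $a_k$ by a variational problem and bound it within a constant factor, but we do not evaluate it in closed form. Efficient noise is specified through that problem, whereas the explicit noise (6) guarantees amplitude $(4/\pi+o(1))\log^2M$. The tuning is asymptotic and has not been tested numerically. Levels approaching zero or one are not covered.

## A FURTHER RELATED WORK

The update in Algorithm 1, with its slope estimated from neighboring quantiles, is the one-step correction of Anonymous (2027). That paper already obtains the coefficient $L/\kappa$ at one level, using a public range, sample splitting and a remainder condition. Noisy Newton iterations are studied by Avella-Medina et al. (2023). Iterative refinement that saves most of the budget for the last round appears in Biswas et al. (2020). Imola et al. (2025) use continual-counting noise for quantiles. Chen et al. (2026) prove finite-dimensional joint limits under Gaussian DP, and Liu & Hu (2026) treat many quantiles in the local model.

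The order $\log^2k$ in Proposition 2.3 is not new. The upper order comes from tree mechanisms (Dwork et al., 2010; Chan et al., 2011), and the lower order is due to Harrison & Leeman (2026) and Bairaktari et al. (2026). We include a short proof for admissible noise to keep the paper self-contained. Harrison and Leeman also use a four-way tree, as well as midranges and ranges. The block construction in (9) is of the type used for factorizations by Arkhipov & Kalinin (2026).

Lemma B.1 sharpens the constant in a lemma of Karwa & Vadhan (2018). In one dimension, (6) is Huber's (1964) least favorable density. The inequality that normalizes it is an instance of Lehec's (2008) symmetric property (τ).

## B PROOFS

### B.1 Notation and preliminary facts

Constants $c,C$ may change between lines. Translates, negatives and consecutive subvectors of an admissible vector are admissible; for subvectors, integrate (1). Taking $I$ to be a singleton shows that $\log p$ is Lipschitz.

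We use Donsker's theorem in three standard forms. First, $\|\mathbb B_n\|_\infty=O_{\mathbb P}(1)$. Second, $\mathbb B_n$ is asymptotically uniformly equicontinuous in probability. Third, $\mathbb B_n$ can be coupled to a Brownian bridge with uniform distance $o_{\mathbb P}(1)$.

### B.2 The nearly Gaussian noise: Theorem 5.1(a)

Since $\sum_lg_lz^l=(1-z)^{-1/2}$, the matrix $A^2$ has ones on and below the diagonal. Every row and column of $A$ has squared norm at most $v_k$. Wallis's inequality $g_l^2\le1/(\pi l)$ gives $v_k\le1+(1+\log k)/\pi$.

Let $\varphi(x)=\|x\|_2^2/2$ on $\mathcal P$, and $\varphi=\infty$ elsewhere. Its Legendre transform is
$$\varphi^*(z)=\sup_{x\in\mathcal P}\{\langle x,z\rangle-\tfrac12\|x\|_2^2\}=\tfrac12\|z\|_2^2-\tfrac12\operatorname{dist}(z,\mathcal P)^2 .$$
Thus (6) equals $e^{-\varphi^*}$ and is log-concave. Shifting $W$ by $t\mathbf 1_{\{i,\dots,j\}}$ shifts $Z$ by $tA(e_i-e_{j+1})/\sigma$, where $e_{k+1}=0$. The inner product of this vector with any $x\in\mathcal P$ is at most $|t|$ in absolute value. Hence $\varphi^*$ changes by at most $|t|$, which gives (1).

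A standard normal variable exceeds $t\geq0$ in absolute value with probability at most $e^{-t^2/2}$. By a union bound, $\mathcal P$ has standard Gaussian measure at least $1-\beta$.

The functional Santaló inequality (Ball, 1986; Artstein-Avidan et al., 2004) states that
$$\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^k$$
for every even convex $\varphi:\mathbb R^k\to\mathbb R\cup\{\infty\}$ with $0<\int e^{-\varphi}<\infty$. Here it yields $\int e^{-\varphi^*}\le(2\pi)^{k/2}/(1-\beta)$. Also $e^{-\varphi^*(z)}\ge e^{-\|z\|_2^2/2}$. The density of $Z$ is therefore everywhere at least $1-\beta$ times the standard Gaussian density. This proves the total variation bound.

Each coordinate of the approximating Gaussian vector has variance at most $\sigma^2v_k$. Its maximum modulus exceeds $\sigma\sqrt{2v_k\log(k/\beta)}=4v_k\log(k/\beta)$ with probability at most $\beta$, which proves the tail bound. Finally, Borell's (1974) lemma says that a log-concave vector with $\mathbb P(\|W\|\le t)\ge2/3$, for any norm, satisfies $\mathbb E\|W\|\le Ct$ with $C$ universal. ∎

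### B.3 Forced oscillation: Lemma 3.2

Let $p$ be the density of $W$, and put $\bar p(v)=\int_{\mathbb R}p(v+s\mathbf 1)\,ds$. This is the density of the differences $(W_i-W_k)_{i<k}$, evaluated at $(v_i-v_k)_{i<k}$. It satisfies (1) with $\lambda=1$, and so is finite everywhere.

Let $W'$ have density proportional to
$$\bar p(v)e^{-\eta\|v\|_\infty}=\bar p(v)e^{-\eta\operatorname{rad}(v)}e^{-\eta|\operatorname{mid}(v)|}.$$
Then $W'$ is $(1+\eta)$-admissible. Integrate along lines parallel to $\mathbf 1$. This shows that $\mathbb E|\operatorname{mid}(W')|=1/\eta$, and that the law of $\operatorname{rad}(W')$ is that of $\operatorname{rad}(W)$ tilted by $e^{-\eta\operatorname{rad}(W)}$. Jensen's inequality gives
$$\eta\,\mathbb E\operatorname{rad}(W')\le\log\mathbb Ee^{\eta\operatorname{rad}(W')}=-\log\mathbb Ee^{-\eta\operatorname{rad}(W)}.$$
By definition, $a_k\le(1+\eta)\{\mathbb E\operatorname{rad}(W')+1/\eta\}$. Therefore
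$$\mathbb Ee^{-\eta\operatorname{rad}(W)}\le e^{1-\eta a_k/(1+\eta)}\le e^{1-\eta(1-\eta)a_k}.$$
Markov's inequality completes the proof. ∎

### B.4 The constants $a_k$: Proposition 2.3

Independent Laplace coordinates of scale $k$ show that $a_k<\infty$. Monotonicity follows by taking subvectors. Let $W$ be admissible with finite mean norm and density $e^{-U}$. For $k=1$, integration by parts gives $1=\mathbb E\{WU'(W)\}\le\mathbb E|W|$, with equality for the Laplace law.

*Step 1: lower bound.* It suffices to take $k=4^\ell$ with $\ell\ge1$. Define
$$S_i=\tfrac12\partial_iU(W)+\sum_{j>i}\partial_jU(W),\qquad (\mathcal Gu)_j=\tfrac12u_j+\sum_{i<j}u_i .$$
By (1), any two tail sums of $\nabla U$ differ by at most one. Hence $\max S-\min S\le1$ almost surely. For smooth bounded $\phi$ with bounded gradient, integration by parts gives
$$\mathbb E\{\phi(W)\langle u,S\rangle\}=\mathbb E\,\partial_{\mathcal Gu}\phi(W).\tag{7}$$

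Divide the indices recursively into four equal blocks. Put $c=(1,-1,-1,1)$ and $d=(\frac13,-1,1,-\frac13)$. For a nonsingleton block $I$, let $c_I$ and $d_I$ vanish outside $I$ and take the values $4c/|I|$ and $4d/|I|$ on its quarters. Put $x_I=\langle c_I,W\rangle$ and $y_I=\langle d_I,W\rangle$.

The vectors $\mathcal Gc_I$ and $\mathcal Gd_I$ vanish outside $I$. Their averages on the quarters are $(1,1,-1,-1)/2$ and $(1,-1,-1,1)/6$. Both sum to zero, so moving along them leaves the statistics of every strict ancestor of $I$ unchanged. On functions of $(x_I,y_I)$,
$$\partial_{\mathcal Gc_I}=-\tfrac23\partial_y,\qquad \partial_{\mathcal Gd_I}=\tfrac23\partial_x.\tag{8}$$

Fix $t>0$. Put $\varrho=(x^2+y^2+t^2)^{1/2}$ and $(\phi_1,\phi_2)=(x-y,x+y)/(2\varrho)$. Then $|\phi_1|+|\phi_2|\le1$, and
$$\partial_x\phi_2-\partial_y\phi_1=\frac1\varrho-\frac{x^2+y^2}{2\varrho^3}\ge\frac1{2\varrho}.$$
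Given $W$, walk from the root to a leaf $\iota$. At $I$, choose a quarter with the probability vector $(\mathbf 1+\phi_1c+\phi_2d)/4$, evaluated at $(x_I,y_I)$. The probability $\pi_I$ of visiting $I$ depends only on the statistics of its strict ancestors.

For any vector $v$, the step from $I$ changes the block average of $v$ by $\{\phi_1\langle c_I,v\rangle+\phi_2\langle d_I,v\rangle\}/4$ in expectation. Write $\bar v$ for the overall average. Telescoping, and using (7) and (8) for $S$, we obtain
$$\mathbb E(W_\iota-\bar W)=\sum_I\mathbb E\,\pi_I\frac{x_I^2+y_I^2}{8\varrho_I},\qquad \mathbb E(S_\iota-\bar S)\ge\sum_I\mathbb E\,\frac{\pi_I}{12\varrho_I}.$$
Since $\sum_I\pi_I=\ell$ and $\varrho_I\ge t$,
$$\mathbb E(\max W-\bar W)+\tfrac32t^2\,\mathbb E(\max S-\bar S)\ge\ell t/8 .$$
Add the same inequality for $-W$, for which $S$ becomes $-S$. This gives $2\mathbb E\|W\|_\infty+3t^2/2\ge\ell t/4$. Taking $t=\ell/12$ proves $a_k\ge\ell^2/192$.

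*Step 2: upper bound.* Apply Theorem 5.1(a) with $\beta=1/\log k$. The resulting admissible vector has norm at most $(4/\pi+o(1))\log^2k$ with probability tending to one. By Step 1 and Lemma 3.2, its norm also exceeds $(1-2\eta)a_k$ with probability tending to one. Let $\eta\downarrow0$.

*Step 3: slow variation.* Take independent admissible vectors $Y\in\mathbb R^k$ and $Y^{(1)},\dots,Y^{(k)}\in\mathbb R^l$, and $0<\eta<1$. Form $k$ consecutive blocks, the $i$th being
$$\eta^{-1}Y_i\mathbf 1+2(1-\eta)^{-1}Y^{(i)}.$$
An interval consists of a run of full blocks and at most two partial blocks. A shift by $t$ on the run is absorbed by $Y$ at log-density cost $\eta|t|$. Each partial block costs $(1-\eta)|t|/2$. The combined vector is therefore admissible, and optimizing over $\eta$ gives
$$\sqrt{a_{kl}}\le\sqrt{a_k}+\sqrt{2a_l}.\tag{9}$$
By symmetry, assume $k'\ge k$, and take $l=\lceil k'/k\rceil$. Steps 1 and 2 give $a_l=o(a_k)$. Monotonicity and (9) then give $a_{k'}/a_k\to1$. ∎

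### B.5 The uniform expansion: Theorem 3.1

Put
$$\omega(t)=\sup\{|f(x)/f_\tau-1|:\tau\in T,\ |x-q_\tau|\le t\}.$$
By compactness, $\omega(t)\to0$ as $t\to0$, and $f_\tau$ is bounded away from zero and infinity. For small $t$ and for $x,y$ within $t$ of $q_\tau$,
$$|G_n(x)-G_n(y)-f_\tau(x-y)|\le2\{\omega(t)+\delta_n\}f_\tau|x-y|.\tag{10}$$
Also $|G_n(q_\tau)-\tau|\le\delta_n$. Hence, for $|u-\tau|\le h$, we have $G_n(Q_n(u))=u$ and $|Q_n(u)-q_\tau|\le C(h+\delta_n)$.

Set $\gamma=C_0\{h+\delta_n+\omega(C_0(h+\delta_n))\}$ for a sufficiently large constant $C_0$. Then $\gamma\to0$, and under (H) it is $O(N^{-c})$. In both settings, $\gamma/\rho^2\to0$.

*Step 1: initialization.* Since $|\Gamma|\le3h^{-3}$, the initial Laplace scale is at most $3h^6$. Also $n^{-1/2}\le h^5$. Thus $\max_\Gamma|\widehat F-G_n|\le h^4$ with probability tending to one. Work on this event.

Let $u$ be within $h$ of $T$. By (10) and monotonicity of $G_n$, we have $\widehat F<u$ at all grid points at or below $Q_n(u)-h^2$. Likewise $\widehat F>u$ at all grid points at or above $Q_n(u)+h^2$. The grid eventually spans these locations, so $|\widehat Q(u)-Q_n(u)|\le2h^2$. Together with (10), this gives $|f_{\tau_j}\widetilde s_j-1|\le\gamma$, and
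$$|y-Q_n(\tau_j)-\widetilde s_j\{G_n(y)-\tau_j\}|\le\gamma|y-Q_n(\tau_j)|$$
whenever $|y-Q_n(\tau_j)|\le h$.

*Step 2: contraction.* Let $e_i=\max_j|y_j-Q_n(\tau_j)|$ after the sorting in round $i$. Sorting cannot increase this error, because the targets are ordered. If $e_i\le h$, the updated values satisfy
$$\Big|y_j^{\rm new}-Q_n(\tau_j)-\widetilde s_j\Big\{\frac{\mathbb B_n(G_n(y_j))}{\sqrt n}+\frac{W_j^{(i)}}{n\eta_i}\Big\}\Big|\le\gamma e_i.\tag{11}$$
For $i\ge1$, it follows that
$$e_{i-1}\le\gamma e_i+C\zeta_i,\qquad \zeta_i=\frac{\|\mathbb B_n\|_\infty}{\sqrt n}+\frac{\|W^{(i)}\|_\infty}{\rho^iN}.$$
The second terms of $\zeta_0,\dots,\zeta_D$ have total expectation at most $2b_nN^{-1/2}$. Thus $\max_i\zeta_i=o_{\mathbb P}(h)$. Since $e_D\le2h^2$, induction gives $e_i\le h$ for all $i$, with probability tending to one.

Eventually $\gamma^{D+1}\le\rho^{2(D+1)}<1/N$. Unrolling the recursion, and using $h\le\gamma$ and $b_n\ge1$, gives
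$$\gamma e_0\le\gamma^{D+1}h+C\sum_{i=1}^D\gamma^i\zeta_i=O_{\mathbb P}\Big(\frac\gamma{\sqrt n}+\frac{\gamma b_n}{\rho N}\Big).$$

*Step 3: the last round.* Multiply (11) at $i=0$ by $f_{\tau_j}$. Equicontinuity replaces $\mathbb B_n(G_n(y_j))$ by $\mathbb B_n(\tau_j)+o_{\mathbb P}(1)$, uniformly in $j$. The factors $f_{\tau_j}\widetilde s_j$ and $1-h$ are $1+O(\gamma)$. This proves (3) on the working grid, with remainder
$$o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}\{\gamma b_n/(\rho N)\}.$$

If $M<m_n$, then $|\tau-\tau_{j(\tau)}|=o(1/N)$. Passing to $\tau$ changes $Q_n$ by $o(1/N)$, changes $\mathbb B_n$ by $o_{\mathbb P}(1)$, and multiplies the weight by $1+O(\gamma)$. Finally, $\gamma/\rho\to0$ under (C), and $\gamma b_n/\rho\to0$ under (H). ∎

### B.6 The phase transition: Theorem 3.3

Efficient noise has $b_n=O(\log^2N)$ by Proposition 2.3, so Theorem 3.1 applies. The variable $\|W\|_\infty/a_M$ has mean tending to one. By Lemma 3.2, it is at least $1-o_{\mathbb P}(1)$. These two facts imply
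$$\|W\|_\infty/a_M\to_{\mathbb P}1.\tag{12}$$
Together with (3), this proves (a) and the upper bound in (4).

For the lower bound, fix $R$ and divide the indices into $R$ consecutive blocks of nearly equal size. By Lemma 3.2 and slow variation, $W$ has radius at least $(1-o_{\mathbb P}(1))a_M$ on every block. In view of (12), its maximum on every block is $(1+o_{\mathbb P}(1))a_M$, and its minimum is $-(1+o_{\mathbb P}(1))a_M$.

Choose a point where $|\mathbb B_n|$ is within $1/n$ of its supremum on $T$. In the nearest block, choose the extreme coordinate of $W$ with the matching sign. This index is $j(\tau)$ for some $\tau\in T_n$ within $C/R$ of the chosen point. Evaluate (3) at $\tau$. This gives the lower bound in (4), up to $n^{-1/2}$ times the modulus of continuity of $\mathbb B_n$ at $C/R$. Let $n\to\infty$ and then $R\to\infty$. Parts (b) and (c) follow from (4). ∎

### B.7 The minimax lower bound: Theorem 3.4(a)

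**Lemma B.1.** *Apply an $\varepsilon$-DP mechanism to $n$ i.i.d. observations. For every output event $S$ and all laws $G,G'$,*
$$\mathbb P_{G'}(S)\le\exp\{n(e^\varepsilon-1)\operatorname{TV}(G,G')\}\,\mathbb P_G(S).$$

*Proof.* Let $p(t)$ be the probability of $S$ under $G+t(G'-G)$. Let $\phi_i(x)$ be this probability when record $i$ is fixed at $x$. Then $p'(t)=\sum_i\int\phi_i\,d(G'-G)$. Privacy gives
$$\sup\phi_i-\inf\phi_i\le(e^\varepsilon-1)\inf\phi_i\le(e^\varepsilon-1)p(t).$$
Hence $p'(t)\le n(e^\varepsilon-1)\operatorname{TV}(G,G')p(t)$. Apply Grönwall's inequality. ∎

First suppose $\kappa<\infty$. Since $a_M=O(\log^2n)$, this forces $\varepsilon_n\to0$. We perturb $F$ at two scales. The fine perturbation forces a large error radius on each of several windows. The coarse perturbation controls the midpoints.

*Step 1: coarse directions.* Fix $\tau_-<t_1<\dots<t_R<\tau_+$. Consider the $R$ tent functions with knots $0,t_1,\dots,t_R,1$. The Gram matrix of their derivatives is the inverse of the covariance matrix of $(B(t_r))_{r\le R}$.

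Flatten and smooth these functions near the interior knots. We obtain disjoint closed intervals $J_r\subset(\tau_-,\tau_+)$ around the $t_r$, and $C^1$ functions $\chi_r$, with the following properties:

- $\chi_r$ vanishes at $0$ and $1$, and is affine on $[0,\tau_-]$ and on $[\tau_+,1]$.
- $\chi_r=\mathbf 1(r=s)$ on $J_s$.
- $\Sigma=\big[(\int_0^1\chi_r'\chi_s')_{r,s}\big]^{-1}$ is as close as we wish to the bridge covariance.

These objects stay fixed as $n\to\infty$.

*Step 2: fine directions.* Put
$$k=\lfloor M/\log^4M\rfloor,\qquad \Delta=a_M\sqrt{\log N}/N.$$
Then $a_k/a_M\to1$ and $ka_M\le CM/\log^2M\le CN/\log N$. Consequently
$$k\Delta\to0,\qquad k/\sqrt n=\kappa_nka_M/N\to0.\tag{13}$$

Since $k=o(m_n)$, we can choose levels $\tau_{r,1}<\dots<\tau_{r,k}$ of $T_n$ that cut $J_r$ into $k+1$ gaps of length at least $c/k$. Let $\nu_{r,i}\le Ck$ be a continuous probability density supported in the middle third of gap $i$. Let $\bar\nu_r$ be the average of these $k+1$ densities.

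Write $[\cdot]_\Delta$ for truncation to $[-\Delta,\Delta]$. For $u\in\mathbb R^R$ and $\theta=(\theta_r)_{r\le R}\in(\mathbb R^k)^R$, set $\theta_{r,0}=\theta_{r,k+1}=0$ and
$$\psi(t)=\sum_r\frac{u_r\chi_r(t)}{\sqrt n}+\sum_r\sum_{i=1}^{k+1}[\theta_{r,i}-\theta_{r,i-1}]_\Delta\int_0^t(\nu_{r,i}-\bar\nu_r),\qquad G_{u,\theta}=F+\psi\circ F.$$
Since $\psi$ is affine on each side of $T$, we have $dG_{u,\theta}/dF=1+\psi'\circ F$, and this function is continuous. Moreover $\|\psi'\|_\infty=O(n^{-1/2}+k\Delta)$, uniformly in $\theta$. For fixed $u$ and large $n$, every $G_{u,\theta}$ therefore belongs to $\mathcal N_\delta$.

Shifting $\theta_r$ by $t\mathbf 1_I$ changes two truncated increments. They move in opposite directions, by amounts $s_1,s_2\in[0,|t|]$. The law therefore moves in total variation by at most
$$\tfrac12(s_1+s_2+|s_1-s_2|)\le|t|.\tag{14}$$

*Step 3: the prior and the error.* Fix a small $\eta>0$. Draw the $\theta_r$ independently with the law of $W'/(\eta N)$, where $W'\in\mathbb R^k$ is admissible and $\mathbb E\|W'\|_\infty\le2a_k$. Let $\mathbb P_u$ be the joint law of $\theta$, a sample from $G_{u,\theta}$, and the private output.

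With probability tending to one, $\max|\theta_{r,i}|\le\Delta/2$. Then no truncation occurs, and the terms containing $\bar\nu_r$ cancel. Thus $\psi=u_r/\sqrt n+\theta_{r,i}$ within distance $c/(3k)$ of $\tau_{r,i}$. By (13), this value is $o(1/k)$, so
$$F\{G_{u,\theta}^{-1}(\tau_{r,i})\}=\tau_{r,i}-u_r/\sqrt n-\theta_{r,i}.$$

Let $Z_{r,i}$ be $\tau_{r,i}-F(\widetilde q_{\tau_{r,i}})$, rounded to a multiple of $n^{-2}$. The array $Z$ is $\varepsilon_n$-DP and takes finitely many values. Put $\widehat u_r=\sqrt n\operatorname{mid}(Z_r-\theta_r)$. On the preceding event, if $\mathcal E_n(G_{u,\theta})\le xr_n$, then (10) applied to $F$ gives, for every $r$,
$$\frac{|\widehat u_r-u_r|}{\sqrt n}+\operatorname{rad}(Z_r-\theta_r)=\max_i\Big|Z_{r,i}-\theta_{r,i}-\frac{u_r}{\sqrt n}\Big|\le\{x+o(1)\}r_n.\tag{15}$$

*Step 4: the radii.* The prior of $\theta_r$ is $\eta N$-admissible. By Lemma B.1 and (14), each likelihood $\theta_r\mapsto\mathbb P_u(Z=z\mid\theta_r)$ satisfies inequality (1) with
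$$\lambda=n(e^{\varepsilon_n}-1)=(1+o(1))N.$$
For large $n$, the posterior of $\theta_r$ given $Z$ is therefore $(1+2\eta)N$-admissible. So is its translate by $-Z_r$. Apply Lemma 3.2 conditionally on $Z$. Since $(1-2\eta)/(1+2\eta)\ge1-4\eta$ and $a_k/a_M\to1$,
$$\mathbb P_u\big\{\min_r\operatorname{rad}(Z_r-\theta_r)\ge(1-5\eta)a_M/N\big\}\to1.\tag{16}$$

*Step 5: the midpoints.* The laws $G_{u,0}$ and $G_{u,\theta}$ agree outside the sets $\{x:F(x)\in J_r\}$ and give each of these sets the same mass. On these sets, $G_{u,\theta}$ does not depend on $u$, because all the $\chi_s'$ vanish on $J_r$.

Given a sample from $G_{u,0}$, we can therefore draw $\theta$ and resample the observations within each set, obtaining a sample from $G_{u,\theta}$ without knowing $u$. Hence $\widehat u$ is a randomized estimator in the experiment $(G_{u,0}^{\,n})_u$. This is the local experiment at $v=0$ of the model
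$$\Big(1+\sum_rv_r\chi_r'\circ F\Big)dF,$$
which is differentiable in quadratic mean with information matrix $\Sigma^{-1}$.

Let $\Xi$ be centered Gaussian with covariance $\Sigma$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), for the bowl-shaped loss $\mathbf 1(\|\cdot\|_\infty>y)$, states that
$$\sup_{\mathcal U\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal U}\mathbb P_u(\|\widehat u-u\|_\infty>y)\ge\mathbb P(\|\Xi\|_\infty>y).\tag{17}$$
Randomized estimators are covered by appending independent uniform variables to the observations.

*Step 6: combination.* We have $n^{-1/2}/r_n=\kappa_n/(1+\kappa_n)$ and $a_M/(Nr_n)=1/(1+\kappa_n)$. A supremum over $\mathcal N_\delta$ dominates the prior average. By (15)–(17), the limit inferior in the theorem is therefore at least
$$\mathbb P\Big\{\frac{\kappa\|\Xi\|_\infty+1-5\eta}{\kappa+1}>x+\eta\Big\}.$$
Let $\eta\downarrow0$. Next let $\Sigma$ tend to the bridge covariance, and then let the points $t_r$ become dense in $T$. The portmanteau theorem for open sets gives the bound $\mathbb P(V_\kappa>x)$.

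If $\kappa=\infty$, take $k=1$ and $\theta=0$, and omit Step 4. Relations (15) and (17) still hold, with zero radii, and $\sqrt n\,r_n\to1$. The same limits give $\mathbb P(\mathcal K>x)$. ∎

### B.8 Exact attainment: Theorem 3.4(b)

Put $\lambda=1/\log M$. Run Algorithm 1 at the levels $\tau_1,\dots,\tau_M$, with budget $\lambda\varepsilon_n$, ratio $1/2$ and efficient noise. Since $\lambda N\to\infty$, Theorem 3.1 gives pilots $y_j$ with
$$\max_j|y_j-Q_n(\tau_j)|=O_{\mathbb P}(r_n/\lambda).$$

Attach to level $j$ the points $y_j+i\lambda r_n$, for integers $|i|\le\lambda^{-3}$. Sort all $M'=O(M\lambda^{-3})$ points together. Release (2) at these points, with budget $(1-\lambda)\varepsilon_n$ and efficient noise on $\mathbb R^{M'}$. For each $j$, output the first of its own points whose released value is at least $\tau_j$, or $y_j$ if there is none. Extend to $T_n$ through $j(\tau)$. This estimator is $\varepsilon_n$-DP and does not use $F$.

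The window of level $j$ has half-length asymptotic to $r_n/\lambda^2$. This tends to zero and dominates the pilot error. Slow variation gives $a_{M'}/a_M\to1$. By (12) and equicontinuity, the released values therefore differ from $G_n$, uniformly over all the points, by at most
$$\frac{\sup_T|\mathbb B_n|}{\sqrt n}+\frac{a_M}N+o_{\mathbb P}(r_n).\tag{18}$$

With probability tending to one, every window starts with a released value below its level and ends with one above it. Apply (10) at the first crossing point and at its predecessor, which are $\lambda r_n=o(r_n)$ apart. This shows that $\mathcal E_n(G_n)$ is also bounded by an expression of the form (18). Hence
$$\limsup_n\mathbb P_{G_n}\{\mathcal E_n(G_n)>xr_n\}\le\mathbb P(V_\kappa\ge x)$$
for every sequence $G_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$.

If the iterated limit in (b) exceeded this bound, a diagonal choice of $\delta_n$ and $G_n$ would give a contradiction. Part (a) supplies the reverse inequality. ∎

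### B.9 Bands and pivots: Theorems 4.1 and 5.1(b)

Put $w_n=n^{-1/2}+N^{-1}$. Under either hypothesis of Theorem 4.1, the remainder in (3) is $o_{\mathbb P}(w_n)$. Replacing $f_\tau$ by $1/\widetilde s_\tau$ adds an error of order $\gamma(n^{-1/2}+b_n/N)=o(w_n)$ in probability. Couple $\mathbb B_n$ to a bridge $B$ independent of $W$. Then
$$\sup_{\tau\in T_n}\frac{|\widetilde q_\tau-Q_n(\tau)|}{\widetilde s_\tau}=\|Y\|_\infty+o_{\mathbb P}(w_n),\qquad Y_j=\frac{B(\tau_j)}{\sqrt n}+\frac{W_j}{(1-\rho)N}.$$
It remains to prove that, for every interval $J$,
$$\mathbb P(\|Y\|_\infty\in J)\le C|J|/w_n.\tag{19}$$
Indeed, (19) gives $\mathbb P(\|Y\|_\infty\le c_n)=1-\alpha$ and makes the remainder negligible. It suffices to bound the corresponding probabilities for $\max_jY_j$ and $\max_j(-Y_j)$. The two arguments are identical.

For fixed $z$, put $H=\max_j(W_j+z_j)$. Shifting all coordinates in (1) gives $\mathbb P(H\in J+s)\ge e^{-|s|}\mathbb P(H\in J)$. Integrating over $s$ yields $\mathbb P(H\in J)\le|J|/2$. Conditioning on $B$ therefore gives
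$$\mathbb P(\max_jY_j\in J)\le N|J|/2.$$

Next put
$$v=\frac1{\tau_-}+\frac1{1-\tau_+},\qquad \xi=\frac1v\Big\{\frac{B(\tau_-)}{\tau_-}+\frac{B(\tau_+)}{1-\tau_+}\Big\}.$$
For $t\in T$, we have $\operatorname{Cov}\{\xi,B(t)\}=\operatorname{Var}\xi=1/v$. Thus $\xi$ is independent of $(B(t)-\xi)_{t\in T}$. Conditioning on this process and on $W$ gives
$$\mathbb P(\max_jY_j\in J)\le C\sqrt n\,|J|.$$
Since $\min(N,\sqrt n)\le2/w_n$, these two bounds prove (19), and hence Theorem 4.1.

For Theorem 5.1(b), part (a) gives $b_n=O(\log^2N)$, so (3) holds with remainder $o_{\mathbb P}(w_n)$. Couple $\mathbb B_n$ to $B$ as above. Independently, couple $W$ to its Gaussian approximation so that they agree with probability at least $1-\beta$. This gives the asserted Gaussian vector. Its $j$th coordinate has variance
$$\frac{\tau_j(1-\tau_j)}n+\frac{\sigma^2v_j}{(1-\rho)^2N^2}\ge c\,w_n^2 .$$
Since $\rho\to0$ and $f_{\tau_j}\widetilde s_j\to_{\mathbb P}1$ uniformly in $j$, Slutsky's theorem gives the pivot. ∎
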